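# Tridiagonal Matrix Scaling is NP-Hard

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A real symmetric matrix $A$ is scalable if, for some positive diagonal matrix $X$, every row of $XAX$ sums to one. Khachiyan proved that deciding scalability is NP-hard. We show that it remains NP-hard for tridiagonal matrices whose entries are integers bounded by an absolute constant. The same holds when rows and columns are scaled independently. We also classify the problem on every class of graphs closed under taking subgraphs: with entries written in binary, it is solvable in polynomial time if the connected components have bounded order, and it is NP-hard otherwise.

## 1. INTRODUCTION

A *scaling* of a real symmetric $n\times n$ matrix $A$ is a solution of

$$Ax=x^{-1},\qquad x>0, \tag{S}$$

where the inverse is taken componentwise. With $X=\operatorname{diag}\{x\}$ and $e=(1,\dots,1)^T$, this says that $XAXe=e$. A matrix that has a scaling is *scalable*.

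Scalability can be decided in polynomial time for nonnegative matrices, where it depends only on the zero pattern [2, 15], and for positive semidefinite matrices, where it amounts to linear programming [9]; see the survey [7]. Khachiyan [8] proved NP-hardness for general matrices with integer entries in $[-n,n]$.

We ask whether sparsity makes the problem easier. The *graph* of $A$ joins $i\ne j$ when $a_{ij}\ne0$. The reduction in [8] starts from a star whose leaves encode Boolean variables by taking one of two values. Further rows then impose inequalities on these variables. Neither device is available on a path. There (S) reads

$$x_{i+1}=\frac{x_i^{-1}-a_{ii}x_i-a_{i,i-1}x_{i-1}}{a_{i,i+1}},$$

so the single number $x_1$ determines the entire scaling. Nevertheless, this case is already hard, even with a fixed finite set of entries.

**THEOREM 1.** *There is an absolute constant $C$ such that deciding scalability is* NP*-hard for symmetric tridiagonal matrices with integer entries in $[-C,C]$. One may also require that all rows except the last have the same sum.*

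Independent row and column scaling, and the classification by graphs, are treated in Theorems 2 and 3 of Section 4.

The closest sparse hardness results that we know concern more flexible systems. Feasibility of general quadratic equations on a path is NP-hard [3], and Del Pia and Khajavirad [4] observe that it is strongly NP-hard. In that setting the equations can be designed freely, for instance to offer each successive variable two values. AC power flow feasibility is NP-hard on trees, by a reduction with large numbers [11].

Our proof adapts three known ideas. Rescaled return maps near homoclinic tangencies approximate polynomial Hénon-like maps [6, 16]. Sparse trigonometric polynomials and Chebyshev polynomials can encode NP-hard problems in one variable [12, 13]. A reversible computation can be undone after its result has been recorded [1]. The additional work is to obtain exponential precision from finitely many matrix entries, and to exclude all unintended solutions, including those outside the region where the rescaling is valid.

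Throughout, $|\cdot|$ is the maximum norm and $\circ$ is the componentwise product.

## 2. BLOCKS AND WIRES

Give each edge $\{i,i+1\}$ of a path a nonzero weight $g_i$ of either sign, and let $L$ be the weighted Laplacian. For $A=I+L$ and $x=e+\xi$, the equations (S) become

$$\psi(\xi_i)+g_{i-1}(\xi_i-\xi_{i-1})+g_i(\xi_i-\xi_{i+1})=0, \tag{2.1}$$

where terms for missing edges are omitted and

$$\psi(t)=1+t-(1+t)^{-1}=2t-t^2+t^3-\cdots.$$

Our matrices will consist of short *blocks* joined by long *wires* of small weight. The blocks are small perturbations of

$$B_0=\frac13\begin{pmatrix}1&2&0\\2&-1&2\\0&2&1\end{pmatrix},\quad
B_+=\begin{pmatrix}-1&2&0\\2&-3&2\\0&2&-1\end{pmatrix},\quad
B_-=\frac16\begin{pmatrix}3&3&0&0\\3&-1&4&0\\0&4&-1&3\\0&0&3&3\end{pmatrix}.$$

**PROPOSITION 1.** *For every $r>0$ there is an $\eta>0$ with the following property. Let $A$ be a direct sum of any number of copies of $B_0,B_+,B_-$ and $(1)$, plus a symmetric matrix whose absolute row sums are at most $\eta$. Then every scaling of $A$ satisfies $|x-e|<r$.*

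*Proof.* Let $B$ be one of the four summands and let $x\ge0$. We claim that $x\circ Bx=0$ implies $x=0$, and that $x\circ Bx=e$ implies $x=e$. Both are clear for $(1)$. In the other cases write $x=(a,b,c)$ or $(a,b,c,d)$.

Suppose $x\circ Bx=0$. For $B_0$ and $B_-$, the outer equations force the outer coordinates to vanish, and then the inner ones vanish too. For $B_+$ we get $a,c\in\{0,2b\}$, so $b(2a+2c-3b)=0$ gives $b=0$.

Suppose $x\circ Bx=e$, so that $x>0$. Since $Be=e$, it suffices to show that all coordinates are equal.

For $B_0$, the outer equations give $a=c$. Comparison with the middle equation gives $(a-b)^2=0$.

For $B_+$, if $a\ne c$ then $a+c=2b$. This gives $b=1$ and then $a=c=1$, a contradiction. So $a=c$, and $(a-b)(a+3b)=0$.

For $B_-$, subtracting consecutive equations gives

$$3a^2=b(4c-b),\qquad 3(ab-cd)=b^2-c^2,\qquad 3d^2=c(4b-c).$$

Put $w=4bc-b^2-c^2$. Then $3(a^2b^2-c^2d^2)=(b^2-c^2)w$. If $b\ne c$, it follows that $w=ab+cd>0$ and $3ab=6bc-b^2-2c^2$. Hence

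$$0=(6bc-b^2-2c^2)^2-3b^3(4c-b)=-4(b-c)^2w,$$

which is impossible. So $b=c$, and then $a=b=d$. This proves the claim.

By the first part of the claim, $|x\circ Bx|\ge c_0|x|^2$ for all $x\ge0$ and some $c_0>0$. Given a scaling of $A$, apply this to the summand containing its largest coordinate. We obtain $c_0|x|^2\le1+\eta|x|^2$, so $|x|^2\le 2/c_0$ when $\eta\le c_0/2$. The restriction of $x$ to each summand therefore solves the equations of that summand with error $O(\eta)$. Compactness and the second part of the claim finish the proof. ∎

Let $\mu$ be half of a large odd integer, to be fixed shortly, and put

$$\gamma=\frac{2\mu}{(\mu-1)^2},\qquad \nu=\mu^{-0.9}.$$

When all weights equal $\gamma$, the linearization of (2.1) at zero has the solutions $\xi_i=\mu^{\pm i}$.

A *wire* is a path on $0,\dots,\ell$ with weights $0<|g_i|\le2\gamma$. We prescribe $\xi_0=a$ and $\xi_\ell=a'$, and impose (2.1) at the other vertices. A *tail* is a finite or one-way infinite path with all weights $\gamma$, in which only $\xi_0=a$ is prescribed. In a finite tail we add a *defect* $\vartheta\in\{0,\pm\gamma\}$ to the last diagonal entry. This adds $\vartheta(1+\xi_\ell)$ to the last equation.

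For complex $|t|\le1/10$ we have $|\psi'(t)-2|<1/4$. Suppose $\mu$ is large and $|a|,|a'|\le1/10$. Subtracting half of each equation from its unknown then defines a contraction of the polydisc $|\xi|\le1/10$. Thus every wire or tail has exactly one solution in this polydisc. It is holomorphic in the prescribed values, and real when they are real. Define the *end forces*

$$G=g_0(\xi_0-\xi_1),\qquad G'=g_{\ell-1}(\xi_\ell-\xi_{\ell-1}).$$

If two vectors in the polydisc satisfy the same equation at $i$, then, for large $\mu$, their difference $\Delta$ satisfies

$$|\Delta_i|\le\nu\max\{|\Delta_{i-1}|,|\Delta_{i+1}|\}. \tag{2.2}$$

Comparison with zero gives $|\xi_i|\le\nu^{\min(i,\ell-i)}$ in a wire, and $|\xi_i|\le\nu^i$ in the infinite tail. If $\Delta_0=0$ and (2.2) holds for $0<i<j$, induction gives

$$|\Delta_i|\le\nu^{j-i}|\Delta_j|,\qquad 0\le i\le j. \tag{2.3}$$

Let $h(a)$ be the force of the infinite tail. Then $|h|\le\gamma/5$, $h(0)=0$, and

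$$h_1:=h'(0)=\gamma(1-1/\mu).$$

The equation at vertex 1 gives $h(a)=\psi(b)+h(b)$, where $b=a-h(a)/\gamma$. Comparing coefficients shows that the Taylor coefficients of $h$ are rational.

We now adjust the three blocks so that their linearizations are singular when an infinite tail is attached at each end. For the types $0,+,-$, respectively, let

$$v=(1,-2-h_1,1),\qquad (1,0,-1),\qquad (1,-3,3,-1),$$

and define the *degree* to be $d=2,3,3$. Give the block the rational weights

$$g_i=\frac{h_1+2(v_1+\dots+v_i)}{v_{i+1}-v_i}.$$

As $\mu\to\infty$, its matrix $I+L$ tends to $B_0,B_+,B_-$, respectively. Let $\Phi(\xi)$ be the vector of left sides of (2.1) for the block, with $h(\xi_i)$ added at each of the two end vertices. Substitution shows that $\Phi'(0)v=0$. Since $\Phi'(0)$ is symmetric, tridiagonal and irreducible, $v$ spans its kernel. Let $\Pi$ be the orthogonal projection onto $v^\perp$.

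**PROPOSITION 2.** *There is an $r_0\in(0,1/20)$ such that the following holds for all large $\mu$. On $|\xi|\le r_0$, the map*

$$\xi\mapsto(t,w)=\big(v^T\xi/v^Tv,\ \Pi\Phi(\xi)\big)$$

*has an analytic inverse $\Xi$, and*

$$\Xi(t,w)=tv+O(t^2+|w|),\qquad
v^T\Phi(\xi)=\kappa t^d+O(|t|^{d+1}+|t||w|+|w|^2), \tag{2.4}$$

$$|\xi|^d=O(|\Phi(\xi)|). \tag{2.5}$$

*The number $\kappa$ is rational. It is positive for the types $0$ and $+$, and negative for the type $-$.*

*Proof.* As $\mu\to\infty$, the map $\Phi$ converges uniformly on a fixed complex polydisc. The derivative of the limit at zero is $I+B$, whose kernel is also one-dimensional. The inverse function theorem therefore applies with neighborhoods and bounds independent of $\mu$. This gives the first formula in (2.4).

The function $v^T\Phi$ has no linear term, which gives the second formula for $d=2$. For the types $\pm$, reversal of the block commutes with $\Phi$ and sends $v$ to $-v$. Hence $v^T\Phi(\Xi(t,0))$ is odd in $t$, which gives the formula for $d=3$. All Taylor coefficients involved are rational.

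It suffices to find the sign of $\kappa$ in the limit. For type $0$ we get $\kappa=-\sum v_i^3=6$. For the other types, $\Xi(t,0)=tv+t^2y+\cdots$, where $(I+B)y=v\circ v$, and

$$\kappa=\sum v_i^4-2\sum v_i^2y_i.$$

For $B_+$ we find $y=\frac14(1,2,1)$ and $\kappa=1$. For $B_-$ we find $y=\frac12(-3,13,13,-3)$ and $\kappa=-64$.

Finally, $|w|=O(|\Phi|)$. After decreasing $r_0$, (2.4) gives $|t|^d=O(|\Phi|)$, and (2.5) follows. ∎

Now fix $\mu$ so large that the preceding statements hold and that Proposition 1, with $r=r_0$, applies to every path assembled from blocks, wires and finite tails. In such an assembly, each prescribed end of a wire or tail is identified with an end of a block. From here on, $\mu$ is an absolute constant.

The next proposition says that finitely many weights suffice to produce any weak linear coupling with high relative precision.

**PROPOSITION 3.** *There are a finite set $\Gamma\subset\mathbb Q$ and an integer $C_1\ge1$ with the following property. Let $K\ge1$ and $k=C_1K$ be integers, let $\varepsilon=\mu^{-3k}$, and let $d,d'\in\{2,3\}$. Given rationals with $|\alpha|,|\alpha'|,|\beta|,|\beta|^{-1}\le2^K$, one can construct a wire with weights in $\Gamma$ such that, for real $|a|,|a'|\le1/20$,*

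$$\begin{aligned}
G&=h(a)+\varepsilon^{d}\big(\tilde\alpha\,\varepsilon^da+\tilde\beta\,\varepsilon^{d'}a'\big)+O\big(\varepsilon^{d+1}(a^2+a'^2)\big),\\
G'&=h(a')+\varepsilon^{d'}\big(\tilde\beta\,\varepsilon^da+\tilde\alpha'\varepsilon^{d'}a'\big)+O\big(\varepsilon^{d'+1}(a^2+a'^2)\big).
\end{aligned} \tag{2.6}$$

*Each tilde denotes an approximation within $2^{-K}$, and the implied constants are absolute. The running time is polynomial in $K$ and the length of the data.*

*Proof.* Write

$$U(t)=\begin{pmatrix}1&t\\0&1\end{pmatrix},\qquad V(t)=\begin{pmatrix}1&0\\t&1\end{pmatrix}.$$

In the linearized equations put $p_i=g_{i-1}(\xi_i-\xi_{i-1})$ and $p_0=p_1-2\xi_0$. An edge of weight $1/t$ acts on $(\xi_i,p_i)^T$ by the transfer matrix $U(t)V(2)$. For $t=1/\gamma$, this matrix has eigenvectors $(1,h_1)^T$ and $(1,-\mu h_1)^T$, with eigenvalues $\mu$ and $1/\mu$. In this eigenbasis, three edges of weight $\gamma$ act by

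$$D=\operatorname{diag}\{\mu^3,\mu^{-3}\}.$$

*The weights.* Every matrix $(n_{ij})$ of determinant one with $n_{21}\ne0$ equals $U(t_3)V(2)U(t_2)V(2)U(t_1)$, where

$$t_1=\frac{n_{22}+1}{n_{21}}-\frac12,\qquad t_2=\frac{n_{21}}4-1,\qquad t_3=\frac{n_{11}+1}{n_{21}}-\frac12.$$

Negating the matrix with parameters $t_1=t_2=t_3=t=1/\gamma$ changes them to $t_2=-t-2$ and $t_1=t_3=t-1/(2+2t)$. In both cases all $|t_i|>t/2$. Consequently, every rational matrix of determinant one sufficiently near $D$ or $-D$ is, in the eigenbasis, the transfer matrix of three admissible edges with rational weights.

Write $\rho=\mu^6=q/64$, where $q$ is odd. For a fixed large integer $Q$, put $w=1+Q^{-2}$, and let $\mathcal E$ consist of

$$\pm I,\qquad \operatorname{diag}\{w,w^{-1}\}^{\pm1},\qquad U(j/Q),\ V(j/Q)\quad(j\in\mathbb Z,\ |j|\le q).$$

The *letters* $DE$ and $ED$, for $E\in\mathcal E$, are then each realized by three edges. Let $\Gamma$ be the set of their weights.

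*Approximating a transfer matrix.* Put $\chi=(\mu+1)h_1$. We construct a product of $2k_0$ letters, with $k_0=O(K)$, that equals $D^{k_0}MD^{k_0}$, where

$$M_{11}\approx-\chi/\beta,\qquad M_{12}\approx-\alpha/\beta,\qquad M_{21}\approx\alpha'/\beta. \tag{2.7}$$

The error can be made at most $2^{-cK}$ for any fixed $c$.

Start with $M=I$. At stage $i=0,1,\dots$, multiply the product by a letter $DE$ on the left and a letter $E'D$ on the right. This replaces $M$ by

$$(D^{-i}ED^i)\,M\,(D^iE'D^{-i}).$$

Thus we can multiply $M$ on the left by $U(j\rho^{-i}/Q)$, by $V(j\rho^i/Q)$, or by a diagonal member of $\mathcal E$. On the right we can multiply it by $U(j\rho^i/Q)$.

At stage 0 make $M=\pm V(1/Q)$, with the sign required for $M_{11}$. Left multiplications by upper triangular factors then give $M_{11}=\pm(1+y/Q^2)$, where $y=\sum_{i\ge1}j_i\rho^{-i}$. A greedy expansion approximates any $y\in[0,1]$ with exponentially decreasing error. Diagonal factors next multiply $M_{11}$ by any required power of $w$. This sets $M_{11}$ in $O(K)$ stages.

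To set $M_{21}$ and $M_{12}$ without changing $M_{11}$, we replace $M$ by $V(b)MU(b')$, for suitable $b,b'$ of size at most $2^{O(K)}$. We use the following digit expansion:

$$z\in64^{-l}\mathbb Z,\quad |z|\le q\quad\Longrightarrow\quad z=\sum_{i=0}^{l}j_i\rho^i\quad\text{with integers }|j_i|\le q. \tag{2.8}$$

For $l=0$ this is trivial. Otherwise choose $0\le j_0<q$ so that $q$ divides $64^l(z-j_0)$. Then $(z-j_0)/\rho$ lies in $64^{-(l-1)}\mathbb Z$ and has absolute value at most $q$, so induction applies.

Use $E=E'=I$ until a stage $i_0=O(K)$ with $\rho^{i_0}/Q\ge|b|,|b'|$. By (2.8), the next $l+1$ stages realize $b$ and $b'$ with error at most $\rho^{i_0}64^{-l}$. Taking $l=O(K)$ proves (2.7).

*The linear terms.* Pad the product with letters $D$ to obtain $D^{kd'}MD^{kd}$. This defines the wire. Write the states at its two ends, in the eigenbasis, as

$$(\varepsilon^dy_1,\ \varepsilon^{-d}y_2),\qquad(\varepsilon^{-d'}y_1',\ \varepsilon^{d'}y_2').$$

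Then $y'=My$, and

$$\varepsilon^da=y_2+\varepsilon^{2d}y_1,\qquad \varepsilon^{d'}a'=y_1'+\varepsilon^{2d'}y_2'.$$

The linear parts of $G$ and $G'$ are $h_1a-\chi\varepsilon^dy_1$ and $h_1a'-\chi\varepsilon^{d'}y_2'$. Since $\det M=1$,

$$y_1=\frac{y_1'-M_{12}y_2}{M_{11}},\qquad y_2'=\frac{M_{21}y_1'+y_2}{M_{11}}.$$

Together with (2.7), these formulas give the linear terms of (2.6), once $c$ and then $C_1$ are large enough.

*The nonlinear terms.* The first $j=3(kd-k_0)$ edges and the last $j'=3(kd'-k_0)$ edges have weight $\gamma$. At vertex $j$, the solutions of the wire and of the infinite tail differ by at most $2\nu^{\min(j,j')}$. By (2.3), throughout the complex polydisc,

$$|G-h(a)|\le\nu^{\,j-1+\min(j,j')}\le\nu^{-6k_0-1}\varepsilon^{0.9(d+2)}\le\varepsilon^{d+1},$$

provided that $k\ge5k_0$. Cauchy's estimates give the remainder in (2.6). The argument for $G'$ is the same. ∎

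**PROPOSITION 4.** *The force of a tail with $\ell\ge2$ edges satisfies*

$$G(a)=h(a)+G(0)+O(\nu^\ell|a|),\qquad |a|\le1/20.$$

*If $\vartheta=0$, then $G(0)=0$. If $\vartheta=\pm\gamma$, then $\Lambda^{-1}\le\pm\mu^\ell G(0)\le\Lambda$ for an absolute integer $\Lambda$.*

*Proof.* Comparison with the infinite tail by (2.3) gives $|G-h|\le\nu^{\ell-1}$. Cauchy's estimate gives the first assertion. The case $\vartheta=0$ is clear.

Let $a=0$ and $\vartheta\ne0$. Comparison with zero gives $|\xi_i|\le\nu^{\ell-i}|\xi_\ell|$. The last equation then yields $-\xi_\ell/\vartheta\in[1/3,1]$. In particular $\xi_1\ne0$, since otherwise all the $\xi_i$ would vanish. The ratios $r_i=\xi_{i+1}/\xi_i$ satisfy

$$r_i=2+\frac{\psi(\xi_i)}{\gamma\xi_i}-\frac1{r_{i-1}},$$

with the last term omitted for $i=1$. Hence $r_i\ge2$, and for $i\ge2$,

$$r_i-\mu=\frac{r_{i-1}-\mu}{\mu r_{i-1}}+O(\nu^{\ell-i}).$$

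It follows that $\sum|r_i-\mu|=O(1)$. Thus $\xi_\ell/\xi_1$ lies between two positive constant multiples of $\mu^\ell$. Since $G(0)=-\gamma\xi_1$, we are done. ∎

## 3. PROOF OF THEOREM 1

A *chain* is a list of $N\ge2$ rational polynomials

$$p_i(z)=a_iz_{i-1}+b_iz_i+c_iz_{i+1}+l_iz_i^{d_i},\qquad d_i\in\{2,3\},$$

where $z_0=z_{N+1}=0$, and where all $l_i$, all $a_i$ with $i>1$, and all $c_i$ with $i<N$ are nonzero. The map $z\mapsto(z_1,p_1,\dots,p_{N-1})$ is a homeomorphism of $\mathbb R^N$. Let $z(s)$ be the point with $z_1=s$ and $p_1=\dots=p_{N-1}=0$. Put $P(s)=p_N(z(s))$, so that $P(0)=0$.

Fix the constant $\tau=1/(20\mu\Lambda^2)$. We consider the problem of distinguishing the following two cases.

**(Y)** For some $s^*>0$, we have $|z(s)|\le2$ on $[0,s^*]$ and $P(s^*)\ge1/5$.

**(N)** There is no real $s$ with $\tau\le P(s)\le1$.

**PROPOSITION 5.** *From a chain one can construct in polynomial time a symmetric tridiagonal matrix that is scalable in case* (Y) *and not scalable in case* (N). *Its entries lie in a fixed finite set of rationals, and every row except the last sums to one.*

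*Proof.* Choose $m_1=1$ and $m_{i+1}=m_ic_i/a_{i+1}$. Assign to $i$ a block of degree $d_i$. When $d_i=3$, choose its type so that its coefficient $\kappa_i$ has the sign of $m_il_i$. There is then a real $\sigma_i$ with $m_il_i\sigma_i^{d_i+1}=\kappa_i$. The substitution $z_i=\sigma_iu_i$ gives

$$m_i\sigma_ip_i(z)=\kappa_iu_i^{d_i}+(Ju)_i, \tag{3.1}$$

where $J$ is symmetric and tridiagonal, with $J_{i,i+1}\ne0$. Its entries can be approximated to any number of bits in polynomial time.

We write $R$ for bounds of the form $2^{\operatorname{poly}}$ in the length of the chain. They may change from line to line, but they do not depend on the parameter $K$ of Proposition 3. We take $K$ to be a sufficiently large polynomial in that length. Note that $\varepsilon\le2^{-K}$.

Join block $i$ to block $i+1$ by a wire from Proposition 3. Use the degrees $d_i,d_{i+1}$ and rational approximations within $2^{-K}$ to

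$$\alpha=J_{ii},\qquad \beta=\pm J_{i,i+1},\qquad
\alpha'=\begin{cases}0,&i<N-1,\\J_{NN},&i=N-1.\end{cases}$$

The sign in $\beta$ is the last coordinate of the vector $v$ of block $i$.

Attach to the free end of block 1 a tail with $30k$ edges and no defect. Attach to the free end of block $N$ a tail with nonzero defect. By Proposition 4, we can choose the sign of the defect and a polynomial length $\ell$ so that

$$\theta:=-\frac{G(0)}{\varepsilon^{6+d_N}m_N\sigma_N}\in[2\tau,\,1/10].$$

Both tails have $\nu^{\ell}\le R\varepsilon^7$. The assembled matrix $A$ has the required entries and row sums.

Let $\xi^i$ be the vector of unknowns on block $i$, and suppose that all $|\xi^i|\le r_0$. After solving the wires and tails, we are left with

$$\Phi_i(\xi^i)+f^i=0,\qquad i=1,\dots,N. \tag{3.2}$$

Here $f^i$ is supported on the two ends of the block, where it equals the adjacent end force minus $h$. Put

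$$Y=\max_i\varepsilon^{d_i-6}|\xi^i|.$$

Propositions 3 and 4 give

$$|f^i|\le\varepsilon^{6+d_i}\big(R(1+Y)+O(\varepsilon Y^2)\big). \tag{3.3}$$

Suppose moreover that

$$\xi^i=\Xi_i(\varepsilon^{6-d_i}u_i,\,w^i),\qquad |u_i|\le R,\qquad |w^i|\le R\varepsilon^{6+d_i}. \tag{3.4}$$

Observe that $d(6-d)=6+d$ for $d=2,3$. Hence (2.4), (2.6), Proposition 4 and (3.1) give

$$\frac{v^T(\Phi_i(\xi^i)+f^i)}{\varepsilon^{6+d_i}m_i\sigma_i}
=p_i(z)-\theta\,\mathbf 1_{i=N}+O(R2^{-K}). \tag{3.5}$$

We also need a stability estimate for the chain. Suppose that $|z|\le R$, that $z'_1=z_1$, and that $|p_i(z')-p_i(z)|\le\eta$ for $i<N$. Solving successively for the coordinates shows that

$$|z'-z|+|p_N(z')-p_N(z)|\le R'\eta\qquad\text{if }\eta\le1/R', \tag{3.6}$$

where again $R'=2^{\operatorname{poly}}$. Indeed, as long as the error is at most one, each step multiplies it by at most $2^{\operatorname{poly}}$.

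Suppose that $A$ is scalable. By Proposition 1, its scaling lies within $r_0$ of $e$, so (3.2) holds. Apply (2.5) and (3.3) to a block attaining the maximum in $Y$. This gives

$$Y^{d_i}\le R(1+Y)+O(\varepsilon Y^2),$$

and hence $Y\le R$. Thus (3.4) holds with $w^i=-\Pi f^i$. By (3.5) and (3.6), $|P(z_1)-\theta|<\tau$. This excludes (N).

Now assume (Y). By (3.6), there is an $\eta=2^{-\operatorname{poly}}$ such that $|z|\le3$ and $|p_N(z)-P(z_1)|\le\tau$ on the box

$$0\le z_1\le s^*,\qquad |p_i(z)|\le\eta\quad(i<N).$$

Let each $w^i$ range over a cube in $v^\perp$, centered at zero, of half-side $R_1\varepsilon^{6+d_i}$. Define $\xi^i$ by (3.4). For large $K$, (2.4) bounds $Y$ independently of $R_1$. By (3.3), we can therefore choose $R_1=2^{\operatorname{poly}}$ so that $\Pi f^i$ always lies in the interior of the corresponding cube.

Consider the product of the box and these cubes. Each coordinate of $w^i+\Pi f^i$ has opposite signs on the corresponding pair of faces. For $i<N$, the left side of (3.5) has opposite signs on the faces $p_i=\pm\eta$. For $i=N$, it is negative on $z_1=0$ and positive on $z_1=s^*$.

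The Poincaré–Miranda theorem [10] states that continuous functions on a box, one for each pair of opposite faces and having opposite signs on that pair, have a common zero. Such a zero solves (3.2), so $A$ is scalable. ∎

It remains to show that (Y) and (N) are hard to distinguish. We use the NP-complete problem of deciding whether a graph has a cut with at least $b$ edges [5]. Apart from the definitions concerning chains, the notation in the next proof is independent of what precedes.

**PROPOSITION 6.** *From a graph and an integer $b$ one can construct in polynomial time a chain that satisfies* (Y) *if the graph has a cut with at least $b$ edges, and satisfies* (N) *otherwise.*

*Proof.* Let the graph have $n$ vertices and edge set $E$. We may assume that $1\le b\le n^2$ and, by adding isolated vertices, that $n$ is large. The notation $o(1)$ refers to $n\to\infty$, uniformly in the instance.

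*A function of one variable.* Put $B=6n$ and

$$H(u)=b-\frac12-\sum_{ij\in E}\frac{1-u_iu_j}2,\qquad
F(\sigma)=(1-\cos\sigma)\,H(\cos B\sigma,\dots,\cos B^n\sigma).$$

If the required cut does not exist, multilinearity gives $H\ge1/2$ on $[-1,1]^n$. Hence $F\ge0$ everywhere.

If it exists, encode it by angles $\phi_i\in\{0,\pi\}$, and let

$$\sigma^*=\pi+\sum_{i=1}^n\phi_iB^{-i}\in[\pi,4].$$

Since $B$ is even, $B^i\sigma^*$ is within $\pi/(B-1)$ of $\phi_i$ modulo $2\pi$. Each cosine is therefore within $1/(5n^2)$ of its intended value $\pm1$. It follows that $F(\sigma^*)\le-1/4$.

Let $T(x)=4x^3-3x$, let $T^m$ be its $m$th iterate, and put

$$W_m(x)=\big(T^m(x)\big)^2\,(T^m)'(x).$$

We have $T^m(\sin t)=(-1)^m\sin3^mt$. For $m\ge n^2$, $0<\lambda\le3B^n$ and $|\sigma|\le10$, this gives

$$4\cdot3^{-m}W_m(3^{-m}\lambda\sigma)=(-1)^m(\cos\lambda\sigma-\cos3\lambda\sigma)+O(B^{3n}9^{-n^2}). \tag{3.7}$$

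Since $F(0)=0$, the product formulas for cosines express $F$ as a combination of $O(n^2)$ functions $1-\cos\lambda\sigma$, with integers $1\le\lambda\le3B^n$. The coefficients are multiples of $1/8$ of size $O(n^2)$. Furthermore,

$$1-\cos\lambda\sigma=\sum_{i=1}^{n^2}\big(\cos(3^{-i}\lambda\sigma)-\cos(3^{1-i}\lambda\sigma)\big)+O(B^{2n}9^{-n^2}).$$

Apply (3.7) to each term, choosing the parity of $m$ to make its coefficient positive. We obtain

$$F(\sigma)=\sum_{j=2}^rc_jW_{m_j}(\omega_j\sigma)+o(1),\qquad|\sigma|\le10, \tag{3.8}$$

with $r=O(n^4)$, $m_j\in\{n^2,n^2+1\}$, and rationals $c_j>0$ and $0<\omega_j\le1/20$. We add the data

$$m_1=n^2,\qquad \omega_1=1/5,\qquad c_1=100^{-n^2},$$

whose purpose is to confine $\sigma$ to the range of (3.8).

The number $Z=1000^{n^2}$ exceeds $r$ and all of $c_j^{\pm1}$, $\omega_j^{-1}$ and $100^{m_j}$. Set $\delta=Z^{-C_2}$. We write $O^*(\delta)$ for a quantity bounded by $Z^c\delta$, where $c$ is an absolute constant independent of $C_2$. We choose the integer $C_2$ so large that all such quantities below are $o(1)$.

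*The chain.* Its variables are $s_0,\dots,s_r$, together with a *pass* between each consecutive pair. For pass $j$, with $m=m_j$, the order is

$$s_{j-1},\ x_1,\dots,x_m,\ t,\ y_m,\dots,y_1,\ s_j.$$

Write $x_0=s_{j-1}$, $y_0=s_j$, and $x_{m+1}=y_{m+1}=t$. The equations belonging to $x_i$, $y_i$ and $t$ are

$$\begin{gathered}
x_{i+1}=T(x_i)-\delta x_{i-1},\qquad y_{i+1}=T(y_i)-\delta y_{i-1}\qquad(1\le i\le m),\\
x_m-y_m=(c_j/j)\,\delta^{m+1}t^2.
\end{gathered} \tag{3.9}$$

Thus a pass iterates an invertible perturbation of $T$, makes a small change, and runs the iteration backward. Put $\varphi(s)=s+s^3$ and

$$E_j^-=j\big(x_1/\omega_j-\varphi(s_{j-1})\big),\qquad E_j^+=j\big(y_1/\omega_j-\varphi(s_j)\big).$$

The polynomials belonging to $s_0$, to $s_j$ for $0<j<r$, and to $s_r$ are, respectively,

$$E_1^-,\qquad E_{j+1}^--E_j^+,\qquad -E_r^+/\delta.$$

This is a chain of polynomial size.

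Consider the point $z(s_0)$. Put $\sigma=\varphi(s_0)$ and $\Delta_j=E_j^+-E_j^-$. Then

$$E_j^-=\sum_{i<j}\Delta_i,\qquad P(s_0)=-\delta^{-1}\sum_{j=1}^r\Delta_j. \tag{3.10}$$

*The effect of one pass.* Introduce the divided differences

$$D_0=1+x_0^2+x_0y_0+y_0^2\ge1,\qquad D_i=4(x_i^2+x_iy_i+y_i^2)-3\quad(1\le i\le m).$$

Define $Q_{m+1}=0$, $Q_m=1$, and $Q_{i-1}=D_iQ_i-\delta Q_{i+1}$. Subtracting the two recurrences in (3.9) gives the exact identities

$$x_i-y_i=(c_j/j)\,\delta^{i+1}t^2Q_i,\qquad
\Delta_j=\delta c_jt^2\big(D_0Q_0-\delta Q_1/\omega_j\big). \tag{3.11}$$

Call the pass *bounded* if $|x_i|,|y_i|\le2$ for $1\le i\le m+1$. In that case $|D_i|\le45$ for $i\ge1$, and all $|Q_i|\le46^m$. If also $|s_{j-1}|\le2Z$, then

$$|s_j-s_{j-1}|\le Z^5\delta,\qquad|\Delta_j|\le Z^5\delta. \tag{3.12}$$

Next suppose that

$$|s_0|\le2,\quad|\omega_j\sigma|\le4/5,\quad s_{j-1}-s_0=O^*(\delta),\quad E_j^-=O^*(\delta). \tag{3.13}$$

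The map $T$ preserves $[-1,1]$, and $|T'|\le45$ on $[-2,2]$. Forward induction therefore gives $x_i=T^{i-1}(\omega_j\sigma)+O^*(\delta)$ for $1\le i\le m+1$. Backward induction in (3.11) gives $y_i=x_i+O^*(\delta)$ for $0\le i\le m$. Thus the pass is bounded, and $Q_0=(T^m)'(\omega_j\sigma)+O^*(\delta)$. Consequently,

$$\Delta_j/\delta=\varphi'(s_0)\,c_jW_{m_j}(\omega_j\sigma)+O^*(\delta). \tag{3.14}$$

*The cut exists.* Let $s^*=\varphi^{-1}(\sigma^*)<3/2$, and let $0\le s_0\le s^*$. Then $|\omega_j\sigma|\le4/5$ for every $j$. By induction on $j$, every pass satisfies (3.13). Indeed, by (3.12), the preceding passes change $s$ and $E$ by at most $Z^6\delta$ in total. It follows that $|z(s_0)|\le2$.

The term $j=1$ in (3.14) is $o(1)$. Hence (3.8) and (3.10) give

$$P(s^*)=-\varphi'(s^*)F(\sigma^*)+o(1)\ge1/5.$$

This proves (Y).

*The cut does not exist.* Let $s_0$ be any real number with $|P(s_0)|\le1$. We show that $P(s_0)\le o(1)$, which implies (N).

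Define the *height* of $s_j$ to be $|s_j|/Z$, and the height of any other variable to be its absolute value. Suppose that a variable other than a $t$ has height $v\ge2$, and let $V$ be the largest height of its neighbors. Its equation gives either

$$4v^3-3v\le2V\qquad\text{or}\qquad (Zv)^3\le2Z^2V+1.$$

For $s_r$ this uses $|P(s_0)|\le1$. In either case,

$$V\ge v^2. \tag{3.15}$$

So the greatest height, if it is at least 2, is attained at some $t$. The last equation of (3.9) then bounds it by

$$2Z^2\delta^{-n^2-2}=2^{O(n^4)}.$$

Every variable $s_j$, $x_1$ or $y_1$ is at least $n^2$ positions away from every $t$. If its height were at least 2, repeated use of (3.15) would produce a height of at least $2^{2^{n^2}}$, which is impossible. Therefore, in every pass,

$$|s_{j-1}|,|s_j|<2Z,\qquad |x_1|,|y_1|<2.$$

The equation $E_1^-=0$ now gives $|\sigma|<10$, and so $|s_0|<2$.

Another consequence of (3.15) is

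$$|x_i|\le\max\{2,|x_l|\}\qquad(1\le i\le l\le m+1),$$

and likewise for $y$. Thus a pass with $|t|\le2$ is bounded.

Consider a pass with $t>2$. We claim that $x_i\ge1+100^{i-m-1}$ for $1\le i\le m+1$. This is clear for $i=m+1$. Suppose that $x_{i+1}\ge1+\eta$, where $\eta=100^{i-m}\in[1/Z,1]$. Then $|x_{i-1}|\le2Zx_{i+1}$, so

$$T(x_i)\ge(1-2Z\delta)(1+\eta)\ge1+\eta/2.$$

Since $T(x)\le1+\eta/10$ for all $x\le1+\eta/100$, the claim follows by induction. It holds equally for the $y_i$. If $t<-2$, it holds with all signs reversed.

In every unbounded pass we therefore have $D_i\ge9$ for $i\ge1$, and $Q_0\ge Q_1\ge\dots\ge Q_m=1$. By (3.11),

$$\Delta_j\ge\tfrac12\delta c_jt^2Q_0\ge\tfrac12|s_j-s_{j-1}|. \tag{3.16}$$

In particular, unbounded passes cannot cancel one another. Since $\sum\Delta_j\le\delta$, the estimates (3.12) and (3.16) show that all $E_j^-$ and all $s_j-s_0$ are $O^*(\delta)$.

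Hence (3.13) and (3.14) hold for every $j\ge2$. For $j=1$, either the pass is unbounded and $\Delta_1\ge0$, or it is bounded and (3.11) gives $|\Delta_1|/\delta=O(c_146^{n^2})=o(1)$. Since $1\le\varphi'(s_0)\le13$ and $F\ge0$, we conclude that

$$P(s_0)\le-\varphi'(s_0)F(\sigma)+o(1)\le o(1).$$

This proves (N). ∎

Combine Propositions 5 and 6, and multiply the resulting matrix by a common denominator of the finite set of entries. Multiplication by a positive constant does not affect scalability, so Theorem 1 follows. ∎

## 4. TWO CONSEQUENCES

**THEOREM 2.** *For the matrices of Theorem 1, it is* NP*-hard to decide whether there are positive diagonal matrices $X_1,X_2$ such that every row and column of $X_1AX_2$ sums to one.*

*Proof.* Suppose that $S=X_1AX_2$ has these sums. Then $S-S^T$ is skew-symmetric and tridiagonal, with zero row sums. Reading its rows in order shows that it vanishes. Hence the diagonal entries of $X_1X_2^{-1}$ agree at the two ends of every edge, and $S=XAX$ for $X=(X_1X_2)^{1/2}$. The question is therefore equivalent to (S). ∎

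**THEOREM 3.** *Let $\mathcal G$ be a class of graphs closed under taking subgraphs. Consider symmetric integer matrices, written in binary, whose graphs belong to $\mathcal G$. If the connected graphs in $\mathcal G$ have bounded order, scalability can be decided in polynomial time. Otherwise it is* NP*-hard.*

*Proof.* In the first case, (S) splits into systems of quadratic equations and linear inequalities in a bounded number of real variables. Such systems can be decided in polynomial time [14].

In the second case, $\mathcal G$ contains either all paths or all stars. Paths are covered by Theorem 1. For stars we use a weighted version of the two-valued leaves of [8].

Let $c_1,\dots,c_n$ be positive integers. The NP-complete partition problem asks whether $\sum\delta_ic_i=0$ for some signs $\delta_i=\pm1$. Put $\alpha_0=1$ and $\alpha_i=(n+2)c_i$ for $i\ge1$. Give leaf $i$ the diagonal entry $-\alpha_i$, and join it to the center by the entry $2\alpha_i$. Give the center the diagonal entry $-2\sum_{i=0}^n\alpha_i$.

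Let $t$ be the unknown at the center, and put $u=t^{-2}$. The leaf equations say that $0<u\le1$ and

$$x_i=t\big(1+\delta_i\sqrt{1-u/\alpha_i}\big),\qquad\delta_i=\pm1.$$

Both choices are positive. With $w=\delta_0\sqrt{1-u}\in(-1,1)$, the equation at the center becomes

$$2w+2\sum_{i=1}^n\delta_i\sqrt{\alpha_i^2-\alpha_iu}-u=0,\qquad u=1-w^2. \tag{4.1}$$

Each square root differs from $\alpha_i$ by at most one. So (4.1) implies $2(n+2)\,|\sum\delta_ic_i|\le2n+3$, and hence $\sum\delta_ic_i=0$. Conversely, if this sum vanishes, the left side of (4.1) equals $\pm2$ at $w=\pm1$. It therefore has a zero in $(-1,1)$. ∎

We have not computed the constant $C$ of Theorem 1. Also, although the entries are bounded, the reduction depends on exponentially small quantities. It concerns exact scalability, and gives no hardness result for scaling to within a fixed tolerance.
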